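# Scenario Reduction for the Pareto-solutions of the Multi-Criteria Regret Location Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the minmax regret version of the squared Euclidean minisum location problem in $\mathbb R^d$, each of $Q$ decision makers has a finite set of scenarios. For fixed $Q$, we ask how many scenarios must be kept if an error $\varepsilon D^2$ in the regrets is tolerated, where $D$ is the diameter of the set of scenario optima. To preserve the attainable regret vectors, the worst-case number is $\Theta(\min\{d,1/\varepsilon\}\,\varepsilon^{-(Q-1)/2})$ for $d\ge Q$. Many more can be needed if the Pareto locations of the reduced problem must also be nearly efficient for the original one. Then $O(d^{2/(Q+1)}\varepsilon^{-(Q-1)})$ scenarios suffice, and $\varepsilon^{-(Q-1)}/\log^{O(1)}(1/\varepsilon)$ can be necessary once $d>Q\lceil\log_2\log_2(1/\varepsilon)\rceil$. If moreover $d=\varepsilon^{-o(1)}$, the exponent therefore doubles. We also prove the dimension-free upper bound $O(\varepsilon^{-(Q-1)-4/(Q+3)})$.

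KEY WORDS: multi-criteria location; minmax regret; scenario reduction; coresets

## 1. INTRODUCTION

Robust models often describe uncertainty by a list of scenarios, and such lists are easier to generate than to handle. A common remedy is to keep a few scenarios, solve the smaller model and use its solution. Two questions then arise. Does the smaller model predict correctly what can be achieved? Are the decisions that it recommends good ones?

We study these questions for the model of Fernández *et al.* (2001). Several decision makers (DMs) have to locate one facility. Each has a set of scenarios for the weights of a squared Euclidean minisum objective and judges a location by its largest regret. Those authors described the Pareto set in the plane for given scenario sets. We ask how many of the scenarios are needed to reproduce the whole Pareto set approximately. To our knowledge, this has not been asked before.

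For one DM the problem is that of the smallest enclosing ball, and a reduced scenario set is a coreset in the sense of Bădoiu *et al.* (2002). By the results of Bădoiu and Clarkson (2008), $\Theta(\min\{d,1/\varepsilon\})$ points are needed at accuracy $\varepsilon$, whether one wants the right value or also a good centre. With several DMs the location moves over a whole region. One could approximate each regret function everywhere, but this takes order $\varepsilon^{-(d-1)/2}$ scenarios in the worst case (Dudley, 1974; Agarwal *et al.*, 2004).

The closest earlier work concerns parametric optimization. Giesen *et al.* (2012a) follow a one-parameter problem with $O(1/\varepsilon)$ approximate solutions. Giesen *et al.* (2012b) obtain $\Theta(\varepsilon^{-1/2})$ when the dependence on the parameter is concave, and Blechschmidt *et al.* (2015) treat several parameters. In these papers each piece of the parameter domain has its own solution. A single reduced model is different, because a scenario kept for one compromise also displaces the others. Scenario reduction for robust problems with one criterion was studied by Goerigk and Khosravi (2023). Garatti *et al.* (2026) give probabilistic guarantees for sampled scenarios with several criteria.

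We call a reduction *faithful* if it preserves the attainable regrets. We call it *safe* if, in addition, all its Pareto locations are nearly efficient for the original problem. Let $N_f$ and $N_s$ be the worst-case numbers of scenarios required. For fixed $Q\ge2$, with errors measured relative to the squared diameter of the scenario optima, we prove

$$N_f=\Theta\big(\min\{d,1/\varepsilon\}\,\varepsilon^{-(\min\{d,Q\}-1)/2}\big),$$

$$N_s=O\big(\min\{d^{2/(Q+1)},\varepsilon^{-4/(Q+3)}\}\,\varepsilon^{-(Q-1)}\big),$$

$$N_s\ge c^L\,\varepsilon^{-(Q-1)(1-2^{-L})}\qquad\text{for every integer }L\ge1\text{ with }QL<d,$$

where $c>0$ depends only on $Q$. The upper bound on $N_f$ combines known techniques. The main result is the last inequality. It shows that the two questions above, which cost the same for one DM, have polynomially different costs for a group when $d>2Q$ is fixed. In its proof, the scenarios that must be kept make the reduced Pareto set oscillate. The oscillation makes further scenarios indispensable, and these cause a finer oscillation.

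Section 2 contains the model and the definitions. Section 3 determines $N_f$. Section 4 gives an algorithm for safe reductions, and Section 5 proves the lower bound. We close with the cases that remain open.

## 2. THE MODEL

Let $A\subset\mathbb R^d$ be a finite set of existing facilities. A scenario is a vector $w=(w_a)_{a\in A}\ge0$ with sum one. Its objective $\sum_a w_a\|x-a\|^2$ is minimized at $x(w)=\sum_a w_aa$, and the regret of a location $x$ is $\|x-x(w)\|^2$. This is Lemma 2.1 of Fernández *et al.* (2001), whose computation is valid in every dimension.

DM $i$ has a finite scenario set $W^i$. We identify scenarios with their optima and put

$$P_i=\{x(w):w\in W^i\},\qquad R_i(x)=\max_{p\in P_i}\|x-p\|^2,\qquad i=1,\dots,Q .$$

Any nonempty finite sets $P_i$ arise in this way: let $A$ be the vertex set of a simplex containing them. Let $K$ be the convex hull of $\bigcup_iP_i$, and let $D>0$ be its diameter.

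A *reduction* is a family $S=(S_1,\dots,S_Q)$ of nonempty sets $S_i\subseteq P_i$. Its size is $\sum_i|S_i|$, and its regrets are $R_i^S(x)=\max_{p\in S_i}\|x-p\|^2$. We write $F_i^S(x)$ for the set of points attaining this maximum. For $\lambda$ in the unit simplex $\Lambda\subset\mathbb R^Q$, let

$$R^S_\lambda=\sum_i\lambda_iR_i^S,\qquad \phi^S(\lambda)=\min_xR^S_\lambda(x),$$

and let $x^S(\lambda)$ be the minimizer. The regrets are strictly convex, so the Pareto set of the reduced problem is $\{x^S(\lambda):\lambda\in\Lambda\}$. We omit the superscript when all scenarios are kept.

**Definition 2.1**
Let $0<\varepsilon\le1$.

1. A location $x$ is *$\varepsilon$-efficient* if no $y$ satisfies $R_i(y)<R_i(x)-\varepsilon D^2$ for all $i$.
2. A reduction $S$ is *$\varepsilon$-faithful* if for every $x$ there is a $y$ with $R_i(y)\le R_i^S(x)+\varepsilon D^2$ for all $i$.
3. It is *$\varepsilon$-safe* if, in addition, every Pareto location of the reduced problem is $\varepsilon$-efficient.

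We denote by $N_f(\varepsilon,d,Q)$ the least $N$ such that every instance with $Q$ DMs in $\mathbb R^d$ has an $\varepsilon$-faithful reduction of size at most $N$. The number $N_s(\varepsilon,d,Q)\ge N_f(\varepsilon,d,Q)$ is defined likewise for safe reductions. Constants in asymptotic notation depend only on $Q$.

**Lemma 2.1**

(i) $x$ is $\varepsilon$-efficient if and only if $R_\lambda(x)\le\phi(\lambda)+\varepsilon D^2$ for some $\lambda\in\Lambda$.

(ii) $S$ is $\varepsilon$-faithful if and only if $\phi^S\ge\phi-\varepsilon D^2$ on $\Lambda$.

(iii) If $R_i\le R_i^S+\varepsilon D^2$ on the reduced Pareto set for every $i$, then $S$ is $\varepsilon$-safe.

*Proof*
For $b\in\mathbb R^Q$ the minimax theorem gives

$$\min_y\max_i\,(R_i(y)-b_i)=\max_{\lambda\in\Lambda}\,(\phi(\lambda)-\langle\lambda,b\rangle).$$

Take $b_i=R_i(x)$ for (i) and $b_i=R_i^S(x)$ for (ii). Under the hypothesis of (iii),

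$$\phi(\lambda)\le R_\lambda(x^S(\lambda))\le\phi^S(\lambda)+\varepsilon D^2\le\phi(\lambda)+\varepsilon D^2,$$

so both criteria hold. □

**Lemma 2.2**
Let $m_i\in\operatorname{conv}F_i^S(x)$ and $m=\sum_i\lambda_im_i$. For all $y$,

$$R^S_\lambda(y)\ge R^S_\lambda(x)+\|y-m\|^2-\|x-m\|^2. \tag{1}$$

Moreover, $x=x^S(\lambda)$ if and only if the $m_i$ can be chosen with $m=x$. Consequently $x^S(\lambda)\in K$, and for $\lambda,\lambda'\in\Lambda$,

$$R^S_\lambda(y)\ge\phi^S(\lambda)+\|y-x^S(\lambda)\|^2, \tag{2}$$

$$\|x^S(\lambda)-x^S(\lambda')\|\le D\|\lambda-\lambda'\|_1, \tag{3}$$

$$\phi^S(\lambda')\ge R^S_{\lambda'}(x^S(\lambda))-D^2\|\lambda-\lambda'\|_1^2. \tag{4}$$

*Proof*
For $p\in F_i^S(x)$ we have $R_i^S(y)-R_i^S(x)\ge\|y-p\|^2-\|x-p\|^2$. The right side is affine in $p$, so averaging gives (1). The optimality condition follows from $\partial R_i^S(x)=2(x-\operatorname{conv}F_i^S(x))$, and (2) is the case $m=x$ of (1).

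Now let $x=x^S(\lambda)=\sum_i\lambda_im_i$ and $m'=\sum_i\lambda_i'm_i$. Then $\|x-m'\|\le\frac12D\|\lambda-\lambda'\|_1$. Apply (1) to $\lambda'$ and $y=x^S(\lambda')$. This gives (4). Since $R^S_{\lambda'}(y)\le R^S_{\lambda'}(x)$, it also gives $\|y-m'\|\le\|x-m'\|$, and hence (3). □

## 3. THE FAITHFUL REDUCTION PROBLEM

**Theorem 3.1**
For fixed $Q\ge1$, all $d\ge1$ and $0<\varepsilon\le1$,

$$N_f(\varepsilon,d,Q)=\Theta\big(\min\{d,1/\varepsilon\}\,\varepsilon^{-(\min\{d,Q\}-1)/2}\big).$$

We prove the two bounds separately. The first uses a parameter grid of mesh about $\sqrt\varepsilon$, as in the work on parametric problems cited above, and Maurey's sampling argument (Pisier, 1981).

**Proposition 3.1**
Every instance has an $\varepsilon$-faithful reduction of size $O(\min\{d,1/\varepsilon\}\,\varepsilon^{-(Q-1)/2})$.

*Proof*
Scale so that $D=1$. Put $r=\lceil Q\sqrt{2/\varepsilon}\,\rceil$ and $\Lambda_r=\Lambda\cap r^{-1}\mathbb Z^Q$. This grid has $O(\varepsilon^{-(Q-1)/2})$ points.

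For $\lambda\in\Lambda_r$ write $x(\lambda)=\sum_i\lambda_im_i$ as in Lemma 2.2. Each $m_i$ is the mean of a distribution on $F_i(x(\lambda))$. The average of $\lceil2/\varepsilon\rceil$ independent samples has expected squared distance at most $\varepsilon/2$ from $m_i$. Alternatively, Carathéodory's theorem represents $m_i$ exactly with $d+1$ points. So there is a convex combination $m_i'$ of at most $\min\{d+1,\lceil2/\varepsilon\rceil\}$ points of $F_i(x(\lambda))$ with $\|m_i-m_i'\|^2\le\varepsilon/2$.

Put these points into $S_i$, for all $i$ and all $\lambda\in\Lambda_r$. Then (1), applied at $x(\lambda)$ with the $m_i'$, gives $\phi^S\ge\phi-\varepsilon/2$ on $\Lambda_r$.

An arbitrary $\lambda\in\Lambda$ is a convex combination $\sum_j\nu_j\lambda^j$ of grid points with $\|\lambda-\lambda^j\|_1\le Q/r$. Indeed, the polytope $\{v:\lfloor r\lambda_i\rfloor\le v_i\le\lceil r\lambda_i\rceil,\ \sum_i v_i=r\}$ has integral vertices. By the concavity of $\phi^S$ and by (4),

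$$\phi^S(\lambda)\ge\sum_j\nu_j\phi(\lambda^j)-\frac\varepsilon2\ge\sum_j\nu_jR_{\lambda^j}(x(\lambda))-\varepsilon=\phi(\lambda)-\varepsilon .$$

Lemma 2.1(ii) completes the proof. □

The lower bound places the regular simplex, which is the standard hard instance for one ball, over each point of a grid.

**Proposition 3.2**
With $k=\min\{d,Q\}-1$, we have $N_f(\varepsilon,d,Q)=\Omega(\min\{d,1/\varepsilon\}\,\varepsilon^{-k/2})$.

*Proof*
We may assume $\varepsilon\le1/80$. Put $\theta=20\varepsilon$ and $n=\min\{d-k,\lfloor1/(4\theta)\rfloor\}$. Since $d-k\ge d/Q$, we have $n=\Omega(\min\{d,1/\varepsilon\})$.

We work in $\mathbb R^k\times\mathbb R^n\subseteq\mathbb R^d$. Let $u_0,\dots,u_n\in\mathbb R^n$ be unit vectors forming a regular simplex, and let $T=[0,1/(4Q)]^k\cap\sqrt{3\theta}\,\mathbb Z^k$. The set $P_Q$ consists of the points

$$p_{\tau,j}=(-\tau,\beta_\tau u_j),\qquad \beta_\tau=\sqrt{1-2\|\tau\|^2}\in[\tfrac12,1],\qquad\tau\in T,\quad 0\le j\le n.$$

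Put $P_i=\{(e_i,0)\}$ for $i\le k$, and $P_i=\{0\}$ for any remaining DM. Then $D\le2$, and

$$\|(t,z)-p_{\tau,j}\|^2=1+2\|t\|^2+\|z\|^2-\|t-\tau\|^2-2\beta_\tau\langle z,u_j\rangle. \tag{5}$$

Fix $\tau\in T$. Let $\lambda_Q=(1-\|\tau\|_1)/(1+\|\tau\|_1)\ge1/2$ and $\lambda_i=(1+\lambda_Q)\tau_i$ for $i\le k$, with all other weights zero. By (5), the points of $P_Q$ farthest from $(\tau,0)$ are $p_{\tau,0},\dots,p_{\tau,n}$. Their mean is $(-\tau,0)$, so Lemma 2.2 gives $x(\lambda)=(\tau,0)$.

Suppose that $J=\{j:p_{\tau,j}\in S_Q\}$ has at most $(n+1)/2$ elements. Choose $z$ with $\langle z,u_j\rangle=\theta$ for $j\in J$, and $\langle z,u_j\rangle=-\theta|J|/(n+1-|J|)$ otherwise. This is possible because the prescribed values sum to zero. They lie in $[-\theta,\theta]$, so

$$\|z\|^2=\frac n{n+1}\sum_j\langle z,u_j\rangle^2\le n\theta^2\le\theta/4.$$

At the location $(\tau,z)$, the last two terms of (5) sum to at most $-\theta$ for every point of $S_Q$. For a kept point over $\tau$ the sum is $-2\beta_\tau\theta$, and for any other point it is at most $-3\theta+2\theta$. Hence

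$$\phi^S(\lambda)\le\phi(\lambda)+\|z\|^2-\lambda_Q\theta\le\phi(\lambda)-5\varepsilon,$$

and $S$ is not $\varepsilon$-faithful. A faithful reduction therefore has more than $|T|(n+1)/2$ points, where $|T|=\Omega(\varepsilon^{-k/2})$. □

*Proof of Theorem 3.1*
Only the upper bound for $d<Q$ remains. Take $D=1$. For fixed $d$, each $P_i$ has a subset $S_i$ of size $O(\varepsilon^{-(d-1)/2})$ whose convex hull is within distance $\varepsilon/2$ of every point of $P_i$ (Agarwal *et al.*, 2004). Then $R_i\le R_i^S+\varepsilon$ on $K$, and Lemma 2.1(iii) applies. □

**Remark 3.1**
The last argument yields a safe reduction, and it also works for $d=Q$. Thus $N_f$ and $N_s$ are both $\Theta(\varepsilon^{-(d-1)/2})$ when $d\le Q$. In the planar model of Fernández *et al.* with $Q\ge2$, both are $\Theta(\varepsilon^{-1/2})$.

## 4. THE SAFE REDUCTION PROBLEM

In this section $D=1$. If $S$ is $\eta$-faithful, (2) only guarantees $\|x^S(\lambda)-x(\lambda)\|\le\sqrt\eta$. The true regrets at $x^S(\lambda)$ may then be too large by order $\sqrt\eta$. We repair such a reduction by adding violated scenarios, as Bădoiu *et al.* (2002) do for one ball. Faithfulness bounds the number of repairs.

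Take an $\ell_1$-net of $\Lambda$ with radius $\varepsilon/16$ and $O(\varepsilon^{-(Q-1)})$ points. Move each point the fraction $\varepsilon/32$ of the way to the barycentre of $\Lambda$. The resulting set $G$ is an $(\varepsilon/8)$-net, and all coordinates of its points are at least $\varepsilon/(32Q)$.

**Algorithm 4.1**

*Input:* The sets $P_1,\dots,P_Q$ and numbers $\varepsilon,\eta\in(0,1]$.

*Output:* An $\varepsilon$-safe reduction $S$.

*Steps:*

1. Take an $\eta$-faithful reduction $S$ from Proposition 3.1.
2. WHILE there are $\lambda\in G$, an index $i$ and $p\in P_i$ with $\|x^S(\lambda)-p\|^2>R_i^S(x^S(\lambda))+\varepsilon/2$, DO $S_i:=S_i\cup\{p\}$.
3. Return $S$.

**Theorem 4.1**
For fixed $Q\ge1$, all $d\ge1$ and $0<\varepsilon\le1$,

$$N_s(\varepsilon,d,Q)=O\big(\Gamma\,\varepsilon^{-(Q-1)}\big),\qquad\text{where }\Gamma=\min\{d^{2/(Q+1)},\,\varepsilon^{-4/(Q+3)}\}.$$

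Algorithm 4.1 attains this bound with $\eta=\varepsilon^2\Gamma$. At every Pareto location of its output, each DM's regret is underestimated by at most $\varepsilon$.

*Proof*
Squared distances to points of $K$ are 2-Lipschitz on $K$, so $R_i-R_i^S$ is 4-Lipschitz there. On termination this difference is at most $\varepsilon/2$ at $x^S(\lambda)$ for $\lambda\in G$. By (3) it is at most $\varepsilon$ on the whole reduced Pareto set. So $S$ is safe by Lemma 2.1(iii).

Consider one iteration. Let $S'$ be the enlarged reduction, $x=x^S(\lambda)$ and $y=x^{S'}(\lambda)$. If $\|x-y\|\ge\varepsilon/16$, then (2) gives

$$\phi^{S'}(\lambda)\ge R^S_\lambda(y)\ge\phi^S(\lambda)+\varepsilon^2/256.$$

Otherwise $\|y-p\|^2>R_i^S(y)+\varepsilon/4$, and

$$\phi^{S'}(\lambda)\ge R^S_\lambda(y)+\lambda_i\varepsilon/4\ge\phi^S(\lambda)+\varepsilon^2/(128Q).$$

No value of $\phi^S$ ever decreases. The nonnegative sum $\sum_{\lambda\in G}(\phi(\lambda)-\phi^S(\lambda))$ is at most $\eta|G|$ after Step 1, and it falls by at least $\varepsilon^2/(256Q)$ in each iteration. The final size is therefore

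$$O\big(\min\{d,1/\eta\}\,\eta^{-(Q-1)/2}+\eta\,\varepsilon^{-(Q+1)}\big).$$

For $\eta=\varepsilon^2\Gamma\le1$ the second term is $\Gamma\varepsilon^{-(Q-1)}$. This equals $d\,\eta^{-(Q-1)/2}$ if $\Gamma=d^{2/(Q+1)}$, and it equals $\eta^{-(Q+1)/2}$ if $\Gamma=\varepsilon^{-4/(Q+3)}$. So it also bounds the first term. □

## 5. A LOWER BOUND FOR SAFE REDUCTIONS

We now show that the exponent $Q-1$ in Theorem 4.1 cannot be lowered uniformly in the dimension. We state the result first, and then give the construction and the lemmas that it needs.

**Theorem 5.1**
For every $Q\ge2$ there is a $c>0$ such that, for all integers $L\ge1$ and $d\ge QL+1$ and all $0<\varepsilon\le1$,

$$N_s(\varepsilon,d,Q)\ge c^L\,\varepsilon^{-(Q-1)(1-2^{-L})}.$$

This holds even if $Q-1$ DMs have one scenario each, and even if the reduction is only required to have $\varepsilon$-efficient Pareto locations.

Taking $L=\lceil\log_2\log_2(1/\varepsilon)\rceil$, so that $\varepsilon^{2^{-L}}\ge1/2$, and using Theorems 3.1 and 4.1, we obtain the following.

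**Corollary 5.1**
Fix $Q\ge2$. If $\varepsilon\le1/4$ and $d>Q\lceil\log_2\log_2(1/\varepsilon)\rceil$, then

$$\frac{\varepsilon^{-(Q-1)}}{\log_2^{O(1)}(1/\varepsilon)}\le N_s(\varepsilon,d,Q)\le O\big(d^{2/(Q+1)}\varepsilon^{-(Q-1)}\big).$$

If also $d=\varepsilon^{-o(1)}$ as $\varepsilon\to0$, then $N_s=\varepsilon^{-(Q-1)+o(1)}$, whereas $N_f=\varepsilon^{-(Q-1)/2+o(1)}$.

The instance has $L$ levels. Level $l$ reads a coordinate that sweeps a range of length about $\alpha_{l-1}$. It must change scenario after each step of length about $\alpha_l\approx\sqrt{\varepsilon\alpha_{l-1}}$. Consecutive scenarios push a new coordinate in opposite directions, and the next level reads that coordinate. Nested zigzags also underlie lower bounds for exact parametric paths (Amenta and Ziegler, 1999; Gärtner *et al.*, 2012). Here they must persist for every acceptable subset of the scenarios.

*Parameters.* Put $k=Q-1$, $\kappa=10^{-4}/k$ and $\delta=80L\varepsilon$. Let $\alpha_0=\kappa$, and for $1\le l\le L$ let

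$$\alpha_l=\sqrt{\delta\alpha_{l-1}},\qquad\gamma_l=\frac{\alpha_l}{\alpha_{l-1}}=\Big(\frac\delta\kappa\Big)^{2^{-l}},\qquad\Delta_l=\frac{3\alpha_l}{\sqrt\kappa},\qquad n_l=\Big\lfloor\frac{\sqrt\kappa}{12\gamma_l}\Big\rfloor .$$

Until the last paragraph of the proof we assume

$$(80L\varepsilon/\kappa)^{2^{-L}}\le\kappa. \tag{6}$$

Then, for $1\le l\le L$,

$$\gamma_l\le\kappa,\qquad\gamma_l\alpha_l=\delta\le\kappa^2\alpha_{l-1},\qquad\frac{\kappa\Delta_l^2}{\alpha_{l-1}}=9\delta,\qquad2n_l\Delta_l\le\frac{\alpha_{l-1}}2,\qquad n_l\ge\frac{\sqrt\kappa}{24\gamma_l}. \tag{7}$$

*The instance.* Write a point of $\mathbb R^{QL+1}\subseteq\mathbb R^d$ as

$$x=(y_0,\dots,y_{L-1},s_1,\dots,s_L,z),\qquad y_l\in\mathbb R^k,\quad s_l,z\in\mathbb R,$$

with the convention $y_L=0$. For a *digit* $j\in\{1,\dots,2n_l\}$ define the affine function

$$q_{l,j}(\xi,\zeta)=\frac\kappa{\alpha_{l-1}}\big(\xi^2-(\xi-j\Delta_l)^2\big)-(-1)^j\gamma_l\zeta.$$

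Its coefficient of $\xi$ lies in $(0,\kappa]$, and its constant term lies in $[-\kappa\alpha_{l-1},0]$.

A *word* $J$ of length $|J|\in\{0,\dots,L\}$ is a choice of digits $J_{l,i}\in\{1,\dots,2n_l\}$ for $1\le l\le|J|$ and $1\le i\le k$. Put

$$f_J(x)=\sum_{l=1}^{|J|}\Big(\alpha_{l-1}-s_l+\sum_{i=1}^kq_{l,J_{l,i}}(y_{l-1,i},y_{l,i})\Big)=\langle v_J,x\rangle+\omega_J.$$

The empty word has $f_\emptyset=0$. The vector $v_J$ determines $J$: its $s$-coordinates give the length, and its blocks $y_0,y_1,\dots$ give the digits in turn. We have $\|v_J\|^2\le L+4\kappa^2kL\le2L$ and $0\le\omega_J\le2\kappa$. Hence

$$\beta_J=\big(4L+2\omega_J-\|v_J\|^2\big)^{1/2}\in[\sqrt{2L},\sqrt{5L}].$$

Let $e_i$ and $e_z$ be the unit vectors of the coordinates $y_{0,i}$ and $z$. Put $P_i=\{e_i\}$ for $i\le k$. Let $P_Q$ consist of the two points $p_J^\pm=-v_J\pm\beta_Je_z$ for every word $J$. Then

$$\|x-p_J^\pm\|^2=\|x\|^2+4L+2\big(f_J(x)\mp\beta_Jz\big), \tag{8}$$

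and the regrets are

$$R_i(x)=\|x\|^2-2y_{0,i}+1\quad(i\le k),\qquad R_Q(x)=\|x\|^2+4L+2H(x), \tag{9}$$

where $H(x)=\max_J(f_J(x)+\beta_J|z|)\ge0$. All scenario points have squared norm at most $5L$. Thus $\varepsilon D^2\le\delta/4$.

*The reduced Pareto locations.* Fix a reduction $S$ whose Pareto locations are all $\varepsilon$-efficient. For $t\in[0,\kappa]^k$ let $\lambda=(t,1-\sum_it_i)$ and $x=x^S(\lambda)$. From now on $y_l$, $s_l$ and $z$ denote the coordinates of this point. By (3) they are continuous in $t$.

By Lemma 2.2, $x$ is the sum of $\sum_it_ie_i$ and a nonnegative combination of points of $F_Q^S(x)$ with total weight $\lambda_Q\ge0.99$. Let $\mu_J$ be the weight of $p_J^+$ and $p_J^-$ together, and call $J$ *active* if $\mu_J>0$. Reading off the coordinates gives

$$s_l=\sum_{|J|\ge l}\mu_J,\qquad y_{0,i}=t_i-r_{0,i},\qquad y_{l,i}=\gamma_l\sum_{|J|\ge l}(-1)^{J_{l,i}}\mu_J-r_{l,i}\quad(1\le l<L), \tag{10}$$

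where $0\le r_{l,i}\le\kappa s_{l+1}$ for $0\le l<L$. In particular $1\ge s_1\ge\dots\ge s_L\ge0$.

Let $h_l$ be the maximum of $f_J(x)$ over all words of length $l$, whether kept or not. Thus $h_0=0$. Put $h=\max_lh_l$, $b_0=\alpha_0$, and $b_l=\gamma_ls_l$ for $l\ge1$.

**Lemma 5.1**
For $1\le l\le l'\le L$,

$$|h_l-h_{l-1}-\alpha_{l-1}+s_l|\le10^{-4}(\alpha_{l-1}+b_{l-1}+s_l), \tag{11}$$

$$h_{l'}-h_{l-1}\le1.001\,\alpha_{l-1}+0.001\,b_{l-1}-0.999\,s_l. \tag{12}$$

In particular,

$$h_{l'}\le1.002\,\kappa-0.999\,s_1. \tag{13}$$

*Proof*
The digits of a word can be chosen independently, so

$$h_l-h_{l-1}=\alpha_{l-1}-s_l+\sum_i\max_jq_{l,j}(y_{l-1,i},y_{l,i}).$$

By (10), $|y_{l-1,i}|\le b_{l-1}+\kappa s_l$ and $|y_{l,i}|\le2\kappa s_l$. Each maximum therefore has absolute value at most $\kappa(\alpha_{l-1}+b_{l-1}+s_l)$. Since $k\kappa=10^{-4}$, this is (11).

For (12), sum (11) over the levels $m=l,\dots,l'$. Use $\sum_m\alpha_{m-1}\le\alpha_{l-1}/(1-\kappa)$ and $b_m\le s_m$, and discard the nonpositive terms in $s_m$ for $m>l$. The case $l=1$ is (13). □

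The next lemma is the only place where efficiency is used.

**Lemma 5.2**
We have $h\le\delta$, and $f_J(x)\ge-\delta$ for every active word $J$.

*Proof*
First suppose that $S_Q$ contains neither $p_\emptyset^+$ nor $p_\emptyset^-$. Then $s_1=\lambda_Q\ge0.99$, and (13) gives $f_J(x)<-0.9$ for all nonempty $J$. Decrease $s_1$ by $1/2$ and set $z=0$. At the new point $H=0$. By (9), every regret falls by at least $s_1^2-(s_1-\frac12)^2>\delta/4$, which contradicts efficiency. So $S_Q$ contains one of the points $p_\emptyset^\pm$.

By Lemma 2.1(i) there is a $\lambda'\in\Lambda$ with

$$R_{\lambda'}(x)\le\phi(\lambda')+\delta/4. \tag{14}$$

By (2) and (7), $\|x-x(\lambda')\|\le\sqrt\delta/2\le\kappa$. The coordinate $y_{0,i}$ is at most $\kappa$ at $x$, and by Lemma 2.2 it is at least $\lambda_i'-\kappa$ at $x(\lambda')$. Hence $\lambda_i'\le3\kappa$ for $i\le k$, and $\lambda_Q'\ge0.99$.

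Obtain $x'$ from $x$ by increasing $s_1$ by $h$ and setting $z=0$. Then $H(x')=0$. If $h>0$, (13) shows that $h$ and $s_1$ are both at most $1.01\kappa$. So in every case

$$\|x'\|^2-\|x\|^2\le h(2s_1+h)\le4\kappa h\le4\kappa H(x).$$

By (9), $R_{\lambda'}(x')\le R_{\lambda'}(x)-(1.98-4\kappa)H(x)$. Comparison with (14) gives $H(x)\le\delta/4$.

It follows that $h\le\delta/4$ and $\beta_\emptyset|z|\le\delta/4$. Hence $\beta_J|z|\le\delta/2$ for all $J$. A point of $F_Q^S(x)$ is at least as far from $x$ as the kept point $p_\emptyset^\pm$. By (8), an active word therefore has $f_J(x)\ge-(\beta_J+\beta_\emptyset)|z|\ge-\delta$. □

**Lemma 5.3**
For $1\le l\le L$ we have $0.9\,\alpha_{l-1}\le s_l\le1.1\,\alpha_{l-1}$.

*Proof*
We prove the upper bound by induction on $l$. We have $b_{l-1}\le1.1\alpha_{l-1}$, by definition if $l=1$ and by the induction hypothesis otherwise. If $s_l>0$, some active word has length $l'\ge l$. Lemma 5.2 then gives $h_{l'}-h_{l-1}\ge-2\delta$. By (12), $0.999s_l\le1.003\alpha_{l-1}+2\delta$, and the bound follows from (7).

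The lower bound is also proved by induction. We claim that $h_{l-1}\ge-\delta$. This is clear for $l=1$. For $l>1$ we have

$$s_{l-1}\ge0.9\,\alpha_{l-2}>1.1\,\alpha_{l-1}\ge s_l,$$

so some active word has length exactly $l-1$, and Lemma 5.2 gives the claim. Hence $h_l-h_{l-1}\le2\delta$. Now (11) yields $s_l\ge(1-3.2\cdot10^{-4})\alpha_{l-1}-2\delta\ge0.9\alpha_{l-1}$. □

**Lemma 5.4**
Let $1\le l\le L$ and $1\le i\le k$, and let $j\le j'$ be digits of level $l$.

(i) If $j\Delta_l\le y_{l-1,i}\le j'\Delta_l$, then $j\le J_{l,i}\le j'$ for every active word with $|J|\ge l$.

(ii) If $l<L$ and $y_{l-1,i}=j\Delta_l$, then $(-1)^jy_{l,i}>\alpha_l/2$.

*Proof*
By (10) and Lemma 5.3, $|y_{l,i}|\le1.2\alpha_l$. Thus $\gamma_l|y_{l,i}|\le1.2\delta$.

Suppose that an active word has its digit $J_{l,i}$ outside $[j,j']$. Replace this digit by the nearer of $j$ and $j'$. The square $(y_{l-1,i}-J_{l,i}\Delta_l)^2$ decreases by at least $\Delta_l^2$. By (7), $f_J(x)$ increases by at least $9\delta-2.4\delta>2\delta$. This contradicts Lemma 5.2 and proves (i).

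Under the hypothesis of (ii), part (i) shows that all active words with $|J|\ge l$ have $J_{l,i}=j$. By (10) and Lemma 5.3,

$$(-1)^jy_{l,i}\ge\gamma_ls_l-\kappa s_{l+1}\ge(0.9-1.1\kappa)\alpha_l>\alpha_l/2. \qquad\square$$

Call a word $T$ of length $L$ a *target* if all its digits are odd. It defines the open intervals

$$I_{l,i}=\big(T_{l,i}\Delta_l,\ (T_{l,i}+1)\Delta_l\big)\subset(0,\alpha_{l-1}/2).$$

**Lemma 5.5**
For every target there is a $t\in[0,\kappa]^k$ at which $y_{l-1,i}\in I_{l,i}$ for all $l$ and $i$.

*Proof*
Fix $i$. If some condition with this index fails at $t$, consider the least $l$ with $y_{l-1,i}\notin I_{l,i}$. Put $t$ in $E_i^-$ if this coordinate is at most the left endpoint of $I_{l,i}$. Put $t$ in $E_i^+$ if it is at least the right endpoint. These two sets are disjoint. By (10), $E_i^-$ contains the face $t_i=0$ of the cube. By (10) and Lemma 5.3, $y_{0,i}>\kappa/2$ on the face $t_i=\kappa$, so $E_i^+$ contains that face.

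We show that $E_i^-$ is closed. Let a sequence in $E_i^-$ converge to $t$. We may assume that all its terms have the same least failing level $l$. At $t$, the coordinate $y_{l-1,i}$ is at most the left endpoint of $I_{l,i}$, and the earlier coordinates lie in the closures of their intervals. So $t\in E_i^-\cup E_i^+$.

If $t\in E_i^+$, then $y_{l'-1,i}$ is the right endpoint of $I_{l',i}$ for some $l'<l$. This endpoint corresponds to an even digit, so Lemma 5.4(ii) gives $y_{l',i}>\alpha_{l'}/2$ at $t$. Along the sequence, however, $y_{l',i}$ lies in $I_{l'+1,i}$ or to its left, and so is at most $\alpha_{l'}/2$. This contradicts continuity.

The set $E_i^+$ is closed for the symmetric reason. A left endpoint corresponds to an odd digit and forces $y_{l',i}<0$, whereas $y_{l',i}>0$ along the sequence.

The continuous function $\psi_i(t)=\operatorname{dist}(t,E_i^-)-\operatorname{dist}(t,E_i^+)$ is therefore negative on $E_i^-$ and positive on $E_i^+$. The Poincaré–Miranda theorem states that $k$ continuous functions on a $k$-cube have a common zero if, for each $i$, the $i$th function has opposite signs on the $i$th pair of opposite faces (see Kulpa, 1997). A common zero of the $\psi_i$ lies in none of the sets $E_i^\pm$, as required. □

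*Proof of Theorem 5.1*
Assume (6). For a target $T$, take $t$ from Lemma 5.5. By Lemma 5.3 we have $s_L>0$, so some word $J$ of length $L$ is active. In particular $S_Q$ contains $p_J^+$ or $p_J^-$. By Lemma 5.4(i), $J_{l,i}\in\{T_{l,i},T_{l,i}+1\}$ for all $l$ and $i$. The digits of $T$ are odd, so $J$ determines $T$. Different targets thus give different points of $S_Q$. By (7),

$$|S_Q|\ge\prod_{l=1}^Ln_l^k\ge\Big(\frac{\sqrt\kappa}{24}\Big)^{kL}\Big(\frac\kappa{80L\varepsilon}\Big)^{k(1-2^{-L})}\ge c_0^L\,\varepsilon^{-k(1-2^{-L})},$$

where $c_0\in(0,1)$ depends only on $Q$.

It remains to remove (6). Put $c=\min\{c_0,(\kappa^3/160)^k\}$. If (6) fails with $1$ in place of $L$, then $\varepsilon>\kappa^3/80$ and the asserted bound is at most one. Otherwise, if (6) fails for $L$, there is an $L'<L$ such that it holds for $L'$ and fails for $L'+1$. The failure gives

$$\varepsilon^{2^{-L'}}>\kappa^2\Big(\frac\kappa{80(L'+1)}\Big)^{2^{-L'}}\ge\frac{\kappa^3}{160}.$$

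The instance with $L'$ levels then requires at least $c_0^{L'}(\kappa^3/160)^k\varepsilon^{-k}\ge c^L\varepsilon^{-k}$ scenarios, which implies the asserted bound. □

**Example 5.1**
Take two DMs. In every fixed dimension $d\ge2$, a faithful reduction needs $\Theta(\varepsilon^{-1/2})$ scenarios in the worst case. A safe reduction needs $\Theta(\varepsilon^{-1/2})$ in the plane, $\Omega(\varepsilon^{-3/4})$ in $\mathbb R^5$ and $\Omega(\varepsilon^{-7/8})$ in $\mathbb R^7$. In each fixed dimension $O(1/\varepsilon)$ scenarios suffice. If the dimension is unrestricted, the faithful size is $\Theta(\varepsilon^{-3/2})$ and the safe size is $O(\varepsilon^{-9/5})$.

**Remark 5.1**
By (4), every weighted sum $R_\lambda$ is minimized to within $\varepsilon D^2$ at one of $O(\varepsilon^{-(Q-1)/2})$ fixed locations. So Theorem 5.1 cannot be obtained by counting approximate solutions. It also bounds scenario generation. Any method that adds scenarios to one common pool until the hypothesis of Lemma 2.1(iii) holds must collect as many as the theorem states, whatever its selection rule.

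## 6. CONCLUSIONS

For a fixed number of DMs and an additive tolerance $\varepsilon D^2$, the multi-criteria regret location problem can be reduced to a number of scenarios that depends neither on the original number nor on the dimension. We have found the exact order needed to preserve the attainable regrets. For dimensions between $Q\lceil\log_2\log_2(1/\varepsilon)\rceil+1$ and $\varepsilon^{-o(1)}$, making the reduced Pareto locations nearly efficient as well doubles the exponent, from $(Q-1)/2$ to $Q-1$.

Two exponents for safe reductions with $Q\ge2$ are not determined here. For a fixed $d>Q$, the exponent lies between $(Q-1)(1-2^{-\lfloor(d-1)/Q\rfloor})$ and $Q-1$. In unrestricted dimension, it lies between $\max\{(Q+1)/2,\,Q-1\}$ and $Q-1+4/(Q+3)$.
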